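\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,times}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\dto}{\stackrel{D}{\to}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\title{\Large\bf ASYMPTOTIC NORMALITY OF INCOMPLETE-DATA\\ CORRELATIONS VIA PAIRWISE AVERAGES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference about correlations usually relies on the asymptotic normality of their Fisher transforms. However, when data are incomplete, different correlations are computed from different, overlapping sets of samples, and the classical theory does not apply directly. Steneman and Vinci proved joint asymptotic normality for fixed observation patterns under finite fourth moments, with an explicit limiting covariance matrix. We give a two-step proof of their theorem at full strength. One product of characteristic functions yields the joint limit of all pairwise first and second moments, including its covariance. One application of the Delta Method then accounts for centering, standardization and the Fisher transformation together. The data sets are never treated one by one, and the estimated means need no separate analysis.
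\end{abstract}

\noindent{\small{\sc Keywords:} available cases, characteristic function, Delta Method, Fisher transformation, missing data.}

\section{Introduction}\label{sec:intro}

The joint distribution of sample correlations is needed whenever several of them are tested, compared, or used as responses in a regression. For complete data, its Gaussian limit is classical \cite{neudecker}.

However, many experiments record only a subset of the variables at a time. In their work on covariance matrix completion, Steneman and Vinci \cite[Theorem~3.1]{sv} found the limit of the Fisher-transformed correlations when $K$ fixed subsets are recorded in fixed proportions. Their proof establishes a limit for each of the $K$ data sets and merges these limits with weights that depend on the sample size. It then shows that estimating the means has a negligible effect, and applies the Delta Method twice.

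We shorten the proof by choosing different coordinates. For each pair of variables, we average first and second moments over all the samples in which that pair is recorded. The statistic is a smooth function of these \textit{pairwise averages}, and this function involves neither the sample sizes nor the proportions. The averages, in turn, form one weighted sum of i.i.d.\ vectors, in which an unrecorded value has weight zero. It remains only to compute one characteristic function and one derivative.

The closest earlier results concern random missingness. Van Praag, Dijkstra and Van Velzen \cite{vanpraag}, in work on regression restated in \cite[Proposition~2.3]{xu}, already obtained the factors by which pairwise deletion multiplies the complete-data asymptotic covariances. Romero-Madro\~nal, Jim\'enez-Gamero and Milo\v{s}evi\'c \cite{romero} obtained such a factorization for vectors of $U$-statistics with i.i.d.\ missingness indicators. Our ingredients are classical too. Lemma~\ref{lemma:avg} is a vector instance of the H\'ajek--\v{S}id\'ak theorem on weighted sums \cite{hajek}, and we prove it directly by the usual characteristic function argument for the Central Limit Theorem. Disposing of an estimated mean through a vanishing derivative is the textbook treatment of the sample variance \cite[Example~3.2]{vdv}. Our contribution is to arrange the incomplete-data problem so that these two arguments are the entire proof.

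Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:results} states the results, whose complete proofs are in Appendix~\ref{app:proofs}. Section~\ref{sec:compare} compares the argument with the alternatives, and Section~\ref{sec:disc} concludes.

\section{Problem statement}\label{sec:problem}

We keep the notation of \cite{sv}. The samples $X^{(1)},X^{(2)},\ldots$ are random vectors in $\R^p$ with mean $\mu$, covariance matrix $\Sigma$ and correlation matrix $C$, and we write $Z^{(r)}:=X^{(r)}-\mu$. They are assigned to $K$ disjoint data sets. Data set $t$ has $n_t$ samples and records the variables in $V_t$, where $\bigcup_tV_t=\{1,\ldots,p\}$. The recorded pairs are indexed by
\begin{equation}
O:=\bigcup_{t=1}^K V_t\times V_t,\qquad \bar U:=\{(i,j)\in O:i\le j\},\qquad U:=\{(i,j)\in O:i<j\}.
\end{equation}
If $(i,j)$ belongs to $O$, then so do $(j,i)$, $(i,i)$ and $(j,j)$. Let $\N_{ij}$ be the set of samples that record both $i$ and $j$, and let $n_{ij}:=|\N_{ij}|$. For $(i,j)\in O$, the estimators of interest are
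\begin{equation}\label{eq:est}
\hat\Sigma_{ij}:=\frac1{n_{ij}}\sum_{r\in\N_{ij}}(X^{(r)}_i-m_i)(X^{(r)}_j-m_j),
\qquad
\hat C_{ij}:=\frac{\hat\Sigma_{ij}}{(\hat\Sigma_{ii}\hat\Sigma_{jj})^{1/2}}.
\end{equation}
Here $m_i=\mu_i$ if that mean is known, and otherwise $m_i$ is the average of $X_i^{(r)}$ over $\N_{ii}$. A subscript $U$ or $\bar U$ collects the corresponding entries in a vector, and the Fisher transformation $g(\varrho):=\frac12\log\frac{1+\varrho}{1-\varrho}$ acts entrywise.

The numerator and denominator of $\hat C_{ij}$ use different samples, so $\hat C_{ij}$ can fall outside $(-1,1)$. We set $g(\hat C_{ij}):=0$ whenever it is undefined; the value chosen plays no role in the proof. The problem is to find the limiting law of $\sqrt n\,(g(\hat C_U)-g(C_U))$ as the total sample size $n$ grows.

\section{Pairwise averages}\label{sec:results}

We list the assumptions in Section~\ref{sec:ass}, give the limit of overlapping averages in Section~\ref{sec:avg}, and pass to correlations in Section~\ref{sec:main}.

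\subsection{Assumptions}\label{sec:ass}

\begin{assumption}[\bf A1]
The vectors $X^{(r)}$ are i.i.d., their coordinates have finite fourth moments, and $\Sigma$ is positive definite.
\end{assumption}

\begin{assumption}[\bf A2]
The sets $V_1,\ldots,V_K$ are fixed, the assignment of samples to data sets is nonrandom, and $n_t/n\to\pi_t\in(0,1]$ for each $t$, where $\sum_t\pi_t=1$.
\end{assumption}

Assumption (A1) is that of \cite{sv}. Assumption (A2) includes their choice of $n_t$ as the integer nearest to $n\pi_t$. Rounded sizes need not add up to exactly $n$, and we never use that they do.

We quote two standard facts, both valid for singular Gaussian limits.
\begin{itemize}
\item \textit{L\'evy's Continuity Theorem} \cite[Theorem~2.13]{vdv}. If the characteristic functions of random vectors $W_n$ converge pointwise to that of $W$, then $W_n\dto W$.
\item \textit{Delta Method} \cite[Theorem~3.1]{vdv}. If $\sqrt n(T_n-\theta)\dto N(0,\Omega)$ and a measurable map $\phi$ is differentiable at $\theta$ with Jacobian $L$, then $\sqrt n(\phi(T_n)-\phi(\theta))\dto N(0,L\Omega L^T)$.
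\end{itemize}

\subsection{Averaging over overlapping sets}\label{sec:avg}

When each coordinate of an i.i.d.\ sequence is averaged over its own set of samples, the limit depends on those sets only through the sizes of their intersections.

\begin{lemma}\label{lemma:avg}
Let $Y^{(1)},Y^{(2)},\ldots$ be i.i.d.\ square integrable vectors in $\R^d$ with mean $\theta$ and covariance matrix $\Gamma$. Let $A_1,\ldots,A_d$ be nonrandom, nonempty, finite sets of indices, depending on $n$, such that
\begin{equation}\label{eq:overlap}
\frac{n\,|A_a\cap A_b|}{|A_a|\,|A_b|}\to c_{ab}<\infty\qquad\text{for all }a,b.
\end{equation}
Then the averages $T_a:=|A_a|^{-1}\sum_{r\in A_a}Y^{(r)}_a$ satisfy $\sqrt n\,(T-\theta)\dto N(0,\Omega)$, where $\Omega_{ab}:=c_{ab}\Gamma_{ab}$.
\end{lemma}

\subsection{Fisher-transformed correlations}\label{sec:main}

Each $\hat\Sigma_{ij}$ is the average of $Z^{(r)}_iZ^{(r)}_j$ over $\N_{ij}$, plus a quadratic form in pairwise averages of $Z^{(r)}_i$ and $Z^{(r)}_j$. Lemma~\ref{lemma:avg} covers all these averages at once, and a quadratic form has zero derivative at the origin. This gives the main theorem of \cite{sv}.

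\begin{theorem}[\sc Steneman and Vinci]\label{theo:main}
Under (A1) and (A2), as $n\to\infty$,
\begin{equation}\label{eq:main}
\sqrt n\,\big(g(\hat C_U)-g(C_U)\big)\dto N(0,\Psi),\qquad \Psi=FJHJ^TF^T,
\end{equation}
with the following matrices.
\begin{enumerate}
\item[(i).] $H$ is indexed by $\bar U\times\bar U$, and $H_{(i,j),(k,l)}=c_{ijkl}\,\cov\big(Z^{(1)}_iZ^{(1)}_j,Z^{(1)}_kZ^{(1)}_l\big)$. Here
\begin{equation}\label{eq:c}
c_{ijkl}:=\frac{\sum_t I^{(t)}_{ij}I^{(t)}_{kl}\pi_t}{\big(\sum_t I^{(t)}_{ij}\pi_t\big)\big(\sum_t I^{(t)}_{kl}\pi_t\big)},\qquad (i,j),(k,l)\in O,
\end{equation}
where $I^{(t)}_{ij}$ equals $1$ if $i,j\in V_t$ and $0$ otherwise.
\item[(ii).] $J$ is the $|U|\times|\bar U|$ Jacobian of the map $s\mapsto\big(s_{ij}/\sqrt{s_{ii}s_{jj}}\big)_{(i,j)\in U}$ at $s=\Sigma_{\bar U}$.
\item[(iii).] $F$ is diagonal, with entries $g'(C_{ij})=(1-C_{ij}^2)^{-1}$ for $(i,j)\in U$.
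\end{enumerate}
\end{theorem}

The proof does not depend on which quadratic form appears, and the theorem holds for every fixed assignment satisfying (A2). Two common variants follow at once.

\begin{corollary}\label{coro:variants}
Equation~\eqref{eq:main} remains true, with the same $\Psi$, after either or both of these changes.
\begin{enumerate}
\item[(i).] In $\hat\Sigma_{ij}$, both variables are centered at their averages over $\N_{ij}$.
\item[(ii).] The samples are assigned to data sets by a random sequence of labels, independent of $(X^{(r)})_{r\ge1}$, and $n_t/n\to\pi_t$ almost surely. This includes i.i.d.\ labels with probabilities $\pi_1,\ldots,\pi_K$.
\end{enumerate}
\end{corollary}

\section{Proofs comparison}\label{sec:compare}

We compare the proof in Appendix~\ref{app:proofs} with three alternatives.

\begin{enumerate}
\item[(i).] \textbf{The original proof.} The proof in \cite{sv} is the only earlier proof of Theorem~\ref{theo:main} that we know of. Table~\ref{tab:compare} shows what becomes of each of its stages. The merging stage disappears because the samples are pooled before any limit is taken. The stage for the means disappears because the first moments are coordinates of the vector to which the Delta Method is applied.\footnote{In the notation of Equation~\eqref{eq:identity}, the centering identity in \cite{sv} has $B_{ij}B_{ji}$ where the expansion gives $B_{ii}B_{ji}$. Both terms are of second order, so their conclusion is unaffected.}

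\item[(ii).] \textbf{Triangular arrays.} One could linearize the statistic, bound the remainder, verify Lindeberg's condition, and quote the Lindeberg--Feller theorem. That route rests on a deeper limit theorem than is needed. All our summands are linear images of identically distributed vectors, so the Taylor expansion of a single characteristic function controls them all.

\item[(iii).] \textbf{Random patterns.} With i.i.d.\ missingness indicators, the incomplete samples are themselves i.i.d., and the ordinary Central Limit Theorem is available. This does not by itself prove Theorem~\ref{theo:main}: for $K\ge2$, prescribing the sizes $n_t$ means conditioning on an event whose probability tends to zero, so a further transfer argument is needed. Moreover, the result of \cite{vanpraag}, in the form stated in \cite{xu} on which we rely, requires every quadruple of variables to be jointly recorded, and \cite[Theorem~1]{romero} requires nondegenerate kernels. We need neither condition, and the passage from fixed to random patterns takes two sentences (Corollary~\ref{coro:variants}).
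\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{{\bf Stages of the two proofs.}}\label{tab:compare}
\medskip
\begin{tabular}{p{0.19\textwidth}p{0.43\textwidth}p{0.28\textwidth}}
\toprule
Stage & Proof in \cite{sv} & Appendix~\ref{app:proofs}\\
\midrule
Gaussian limit & Central Limit Theorem for $K$ zero-padded matrices & One product, Equation~\eqref{eq:product}\\
Merging data sets & Weights, their limits, Slutsky's Theorem & Not needed\\
Finding $H$ & Sum of $K$ weighted covariance matrices & Exponent of the same product\\
Estimated means & Further Central Limit Theorems, Laws of Large Numbers, Slutsky's Theorem & A zero block in the Jacobian\\
Transformations & Delta Method, twice & Delta Method, once\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and conclusion}\label{sec:disc}

We proved the theorem of Steneman and Vinci from L\'evy's Continuity Theorem and the Delta Method. These are the same two steps that a proof for complete data takes. Missingness enters only through a count of the samples shared by two pairs of variables.

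Each assumption has one use. Fourth moments make the products $Z_iZ_j$ square integrable, the proportions $\pi_t$ make the normalized counts converge, and positive definiteness makes the transformation differentiable. The same proof therefore applies to any function of $\hat\Sigma_{\bar U}$ that is differentiable at $\Sigma_{\bar U}$. As in \cite{sv}, the dimension $p$ is fixed and no rate of convergence is claimed.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[\sc Proof of Lemma~\ref{lemma:avg}]
Fix $u\in\R^d$. Define $v_r\in\R^d$ by $v_{ra}:=\sqrt n\,u_a/|A_a|$ if $r\in A_a$, and $v_{ra}:=0$ otherwise. Then $\sqrt n\,u^T(T-\theta)=\sum_r v_r^T(Y^{(r)}-\theta)$ and
\begin{equation}\label{eq:gram}
\sum_r v_{ra}v_{rb}=u_au_b\,\frac{n\,|A_a\cap A_b|}{|A_a|\,|A_b|}\to u_au_b\,c_{ab}.
\end{equation}
By Equation~\eqref{eq:overlap} with $a=b$, the ratios $n/|A_a|$ are bounded. Hence $\sum_r\|v_r\|^2=O(1)$ and $\max_r\|v_r\|\to0$.

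The characteristic function $\varphi$ of $Y^{(1)}-\theta$ is twice continuously differentiable, with value $1$, gradient $0$ and Hessian $-\Gamma$ at the origin. Taylor's formula for $\log\varphi$ gives $\varphi(v)=\exp\big(-\frac12v^T\Gamma v+o(\|v\|^2)\big)$ as $v\to0$. By the two bounds above, the error terms at the points $v_r$ add up to $o(1)$. Independence and Equation~\eqref{eq:gram} now give
\begin{equation}\label{eq:product}
\E\,e^{\mathrm{i}\sqrt n\,u^T(T-\theta)}=\prod_r\varphi(v_r)=\exp\Big(-\tfrac12\sum_r v_r^T\Gamma v_r+o(1)\Big)\to\exp\big(-\tfrac12u^T\Omega u\big),
\end{equation}
and L\'evy's Continuity Theorem applies.
\end{proof}

\begin{proof}[\sc Proof of Theorem~\ref{theo:main}]
Take $n$ large enough that every $n_t$ is positive, and define the pairwise averages
\begin{equation}
S_{ij}:=\frac1{n_{ij}}\sum_{r\in\N_{ij}}Z^{(r)}_iZ^{(r)}_j,\quad (i,j)\in\bar U,
\qquad
B_{ij}:=\frac1{n_{ij}}\sum_{r\in\N_{ij}}Z^{(r)}_i,\quad (i,j)\in O.
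\end{equation}
Thus $(S,B)$ is the vector $T$ of Lemma~\ref{lemma:avg} for $Y^{(r)}:=\big((Z^{(r)}_iZ^{(r)}_j)_{(i,j)\in\bar U},(Z^{(r)}_i)_{(i,j)\in O}\big)$ and the sets $\N_{ij}$. By (A1), the $Y^{(r)}$ are i.i.d.\ and square integrable, with mean $\theta=(\Sigma_{\bar U},0)$. Since $|\N_{ij}\cap\N_{kl}|=\sum_tI^{(t)}_{ij}I^{(t)}_{kl}n_t$ and $n_{ij}=\sum_tI^{(t)}_{ij}n_t$, Assumption (A2) gives Equation~\eqref{eq:overlap} with limits $c_{ijkl}$. Therefore $\sqrt n\,((S,B)-\theta)\dto N(0,\Omega)$, and the diagonal block of $\Omega$ belonging to $S$ is $H$.

Next, $D_i:=m_i-\mu_i$ equals $B_{ii}$, or $0$ if the mean is known. Substituting $X_i^{(r)}-m_i=Z_i^{(r)}-D_i$ in Equation~\eqref{eq:est} gives
\begin{equation}\label{eq:identity}
\hat\Sigma_{ij}=S_{ij}-D_iB_{ji}-D_jB_{ij}+D_iD_j=:S_{ij}+q_{ij}(B),
\end{equation}
where each $q_{ij}$ is a quadratic form that does not depend on $n$. So $g(\hat C_U)=G(S+q(B))$, where $G(s)_{ij}:=g(s_{ij}/\sqrt{s_{ii}s_{jj}})$, set to $0$ where undefined. Positive definiteness gives $\Sigma_{ii}>0$ and $|C_{ij}|<1$ for $i\ne j$, so $G$ is smooth near $\Sigma_{\bar U}$, with Jacobian $FJ$ at that point. As $q$ and its derivative vanish at $0$, the map $(s,b)\mapsto G(s+q(b))$ has value $g(C_U)$ and Jacobian $L=[\,FJ\;\;0\,]$ at $\theta$. The Delta Method gives Equation~\eqref{eq:main}, because $L\Omega L^T=FJHJ^TF^T$.
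\end{proof}

\begin{proof}[\sc Proof of Corollary~\ref{coro:variants}]~
\begin{enumerate}
\item[(i).] Now $\hat\Sigma_{ij}=S_{ij}-B_{ij}B_{ji}$, so the preceding proof applies with $q_{ij}(b)=-b_{ij}b_{ji}$.
\item[(ii).] For bounded continuous $h$, independence and the result for fixed assignments show that the conditional expectation of $h\big(\sqrt n(g(\hat C_U)-g(C_U))\big)$ given the labels converges almost surely to $\E\,h(W)$, where $W\sim N(0,\Psi)$. By bounded convergence, the unconditional expectation has the same limit.\qedhere
\end{enumerate}
\end{proof}

\end{document}
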